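# Testing Group Fairness for a Continuous Sensitive Attribute via Optimal Transport Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si, Murthy, Blanchet and Nguyen audit a classifier by the least cost of transporting the empirical measure of $N$ observations to a distribution under which the classifier is fair. For a fair classifier and finitely many groups, this cost is of order $N^{-1}$ and has a generalized chi-squared limit. We ask what happens when the sensitive attribute is continuous, such as age, and can be perturbed at a finite price. The cost is then of order $N^{-2/3}$, with Gaussian fluctuations of order $N^{-5/6}$. Its centering and scale are explicit up to two universal constants, and asymptotically one third of it is spent on crossing the decision boundary. Replacing the predictions by coin tosses calibrates the test without bins or bandwidths. We compute the local power and show that the test attains the minimax detection rate for Hölder smoothness $5/4$. For a uniform planar attribute, the freedom to cross the boundary divides the cost asymptotically by $\sqrt2$.

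## 1 Introduction

Age and place of residence are common grounds of discrimination, and neither divides a population into finitely many groups. An auditor can bin them, but the verdict then depends on the bins. The machine learning literature has therefore developed fairness measures for continuous attributes (Mary et al., 2019; Jiang et al., 2022).

For finitely many groups, Si et al. (2021) test fairness by finding the cheapest perturbation of the data that removes the observed disparity. They distinguish two ways in which such a projection absorbs sampling noise. For a smooth criterion, every observation moves slightly, and the cost is of order $N^{-1/2}$. For a binary classifier, a few observations cross the decision boundary, and the cost is of order $N^{-1}$. Their transport cost forbids any change of the attribute. With a continuous attribute each individual is a separate group, and that projection simply gives everybody the same prediction.

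What is the projection distance when a continuous attribute may move at a finite price? Both mechanisms are now available, and we show that they contribute at the same order. Boundary crossings remove the imbalance at attribute scales above $N^{-1/3}$, and small shifts of the attribute remove the rest. The result is a third rate and a different limit law.

Inference by transport projections was developed by Blanchet et al. (2019) and applied to smooth fairness criteria by Taskesen et al. (2021). Lin et al. (2024) give higher-order expansions for finitely many smooth constraints. Si et al. (2020) obtain parametric rates for certain infinite families of constraints. To our knowledge, all existing projection tests of fairness concern finitely many groups.

The dual of our problem is a quantile regression under a Lipschitz constraint, so the statistic is related to the generalized likelihood ratios of Fan et al. (2001). The closest limit theorem is that of Han et al. (2022). For convex constraints in the Gaussian sequence model, they prove a normal approximation for the likelihood ratio, standardized by its own mean and variance. Here the objective is nonsmooth and non-Gaussian, and we must also identify the centering to within the size of the fluctuations. The exponents $1/3$ and $1/6$ below also occur for the global error of monotone estimators (Groeneboom et al., 1999), and we use strong approximation as Durot (2007) does in that setting. Lifshits and Setterqvist (2015) and Schertzer (2018) prove a law of large numbers and a central limit theorem for a related Brownian problem, the taut string.

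Our contributions are the following.

(1) For a scalar attribute we prove the rate $N^{-2/3}$ and a central limit theorem, and we determine how the cost divides between the two mechanisms.

(2) We give a resampling calibration that needs no density estimate, compute the local power, and prove a matching minimax lower bound.

(3) For a uniform planar attribute we find the exact first-order cost, using the matching theorem of Armegioiu et al. (2026).

Section 2 sets up the problem. Sections 3 and 4 treat a scalar attribute, and Section 5 a planar one. The proofs are in Appendix A.

**Notations.** We write $z^\pm=\max\{\pm z,0\}$, and $\mathrm{sd}$ for the standard deviation. The set of $\ell$-Lipschitz functions is $\mathrm{Lip}_\ell$. For a signed measure of total mass zero, $\|\nu\|_{\rm KR}=\sup_{\gamma\in \mathrm{Lip}_1}\int\gamma\,d\nu$. Integrals of Lipschitz functions against a Brownian motion $W$ are defined pathwise, by parts. The constant $C$ may change between lines.

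## 2 Problem Setup and Preliminaries

### 2.1 Group Fairness and the Transport Cost

Let $\mathcal C:\mathcal X\to\{0,1\}$ be a classifier. The attribute $A$ takes values in $[0,1]$, or in $[0,1]^2$ in Section 5.

**Definition 1.** The classifier is fair under a law $\mathbb Q$ of $(X,A)$ if $\mathcal C(X)$ and $A$ are independent under $\mathbb Q$. The set of such laws is $\mathcal F$.

This is statistical parity. Equal opportunity is the same condition on the subpopulation with a positive true label. For a fixed $\kappa\in(0,\infty)$, we use the cost
$$c\big((x,a),(x',a')\big)=\bar c(x,x')+\kappa|a-a'|,$$
where $\bar c\ge0$ and $\bar c(x,x)=0$. Following Si et al. (2021), let
$$d(x)=\inf\{\bar c(x,x'):\mathcal C(x')\ne\mathcal C(x)\},\qquad \Phi(x)=(2\mathcal C(x)-1)\,d(x).$$
We assume that $d$ is finite and measurable.

Let $(x_i,a_i)_{i\le N}$ be independent draws from $\mathbb P$, with empirical measure $\hat{\mathbb P}^N$. Put $\mathcal C_i=\mathcal C(x_i)$, $d_i=d(x_i)$ and $\hat p=N^{-1}\sum_i\mathcal C_i$. The null hypothesis is $\mathcal H_0:\mathbb P\in\mathcal F$. With $W_c$ the optimal transport cost, the rescaled projection distance is
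$$s_N=N\inf_{\mathbb Q\in\mathcal F}W_c(\hat{\mathbb P}^N,\mathbb Q).$$

### 2.2 A Brownian Variational Problem

For a bounded interval $I$, define
$$E_I(u)=\int_Iu\,dW-\frac12\int_Iu^2\,dt,\qquad F(I)=\max_{u\in\mathrm{Lip}_1}E_I(u).$$

**Proposition 1 (Universal constants).** There are $\beta_1,\beta_2\in(0,\infty)$ and $C<\infty$ such that, for all $T>0$,
$$|\mathbb EF([0,T])-\beta_1T|\le C,\qquad |\mathrm{sd}\,F([0,T])-\sqrt{\beta_2T}|\le C.$$

We do not have closed forms for $\beta_1$ and $\beta_2$. The test does not need their values.

## 3 Test for a Scalar Attribute via Optimal Transport

### 3.1 Linear Programming Formulation

Let $\lambda(t)=\kappa/\max\{t,1-t\}$. For $q\in[0,1]^N$, let $\bar q$ be its average and put $\nu_q=\sum_i(q_i-\bar q)\delta_{a_i}$. The next two propositions hold for an attribute of any dimension.

**Proposition 2 (Primal reformulation).**
$$s_N=\min_{q\in[0,1]^N}\Big\{\sum_id_i|q_i-\mathcal C_i|+\lambda(\bar q)\|\nu_q\|_{\rm KR}\Big\}.\tag{1}$$

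Here $q_i$ is the fraction of observation $i$ that ends with a positive prediction. The first term pays for boundary crossings and the second for attribute shifts.

Let $D_N(\ell)$ be the value of (1) with $\lambda(\bar q)$ replaced by a constant $\ell>0$. For sorted scalar attributes,
$$\|\nu_q\|_{\rm KR}=\sum_{i<N}(a_{i+1}-a_i)\Big|\sum_{j\le i}(q_j-\bar q)\Big|,$$
so $D_N(\ell)$ is the value of a linear program with $O(N)$ variables and constraints. Our test statistic is $T_N=D_N(\lambda(\hat p))$.

**Proposition 3 (Duality).** Let $\psi_i(z)=((2\mathcal C_i-1)z-d_i)^+$. For any $p\in\mathbb R$,
$$D_N(\ell)=\max\Big\{\sum_i\big[(\mathcal C_i-p)\gamma(a_i)-\psi_i(\gamma(a_i))\big]:\ \gamma\in\mathrm{Lip}_\ell,\ \sum_i\gamma(a_i)=0\Big\}.\tag{2}$$

The objective is the reduction in quantile loss, at level $1-p$, obtained by fitting $\gamma(A)$ to $\Phi(X)$.

### 3.2 The Limit Law of the Projection Distance

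Fix $K\ge3$, and let $r(a)=\mathbb P(\mathcal C(X)=1\mid A=a)$.

**Assumption 1 (Lipschitz densities).** The attribute has a density $g$ on $[0,1]$. Given $A=a$, the law of $\Phi(X)$ has a density $f(z\mid a)$ on $|z|\le1/K$. The functions $g$, $r$ and $(z,a)\mapsto f(z\mid a)$ are $K$-Lipschitz. With $b(a)=f(0\mid a)$, the functions $g$, $b$, $r$ and $1-r$ take values in $[1/K,K]$.

In Sections 3 and 4, $\mathbb P$ may depend on $N$ as long as $K$ is fixed. The results are therefore uniform over this class. Define
$$p=\frac{\int rg/b}{\int g/b},\qquad \Delta=r-p,\qquad\sigma^2=p(1-p),\qquad\lambda=\lambda(p).$$
The null hypothesis says that $\Delta=0$, and then $p$ is the positive rate. Set
$$m=\beta_1\lambda^{2/3}\sigma^{4/3}\int_0^1g^{1/3}b^{-1/3}\,da,\qquad v^2=\beta_2\lambda^{2/3}\sigma^{10/3}\int_0^1g^{1/3}b^{-4/3}\,da.\tag{3}$$

**Theorem 1 (Limit theorem).** Under Assumption 1 and $\mathcal H_0$, we have $s_N-T_N=O_p(1)$ and
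$$\frac{s_N-mN^{1/3}}{vN^{1/6}}\Rightarrow\mathcal N(0,1).$$

### 3.3 The Structure of the Projection

A heuristic explains the rate. An attribute window of width $h$ holds about $Nh$ observations and has a label imbalance of order $\sqrt{Nh}$. Removing this imbalance by flipping the observations nearest the boundary costs $O(1)$, whatever the value of $h$. Evening out the labels inside the window costs about $h\sqrt{Nh}$. The total, $h^{-1}+\sqrt{Nh}$, is smallest for $h\asymp N^{-1/3}$. Attribute shifts alone would cost order $N^{1/2}$, and boundary crossings alone at least order $N$.

The division of the cost depends neither on the distribution nor on $\kappa$.

**Corollary 1.** Under the hypotheses of Theorem 1, any minimizer $q$ of (1) satisfies
$$\frac1{s_N}\sum_id_i|q_i-\mathcal C_i|\overset p\longrightarrow\frac13 .$$

## 4 Calibration and Power

### 4.1 Computation of the Rejection Threshold

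Fairness does not make $\Phi(X)$ independent of $A$, and this matters at first order. Suppose that $A$ is uniform and $b$ is not constant. Passing to the product of the marginal laws replaces $\int b^{-1/3}$ in (3) by the smaller number $(\int b)^{-1/3}$. By Theorem 1, a threshold computed under that product law rejects a fair classifier with probability tending to one.

Instead, keep each pair $(a_i,d_i)$ and replace the $\mathcal C_i$ by independent fair coins $\mathcal C_i^*$. Let $D_N^*$ be the resulting value of (2). With $\hat\sigma^2=\hat p(1-\hat p)$, put
$$T_N^*=4\hat\sigma^2\,D_N^*\Big(\frac{\lambda(\hat p)}{2\hat\sigma}\Big),$$
and put $T_N^*=0$ if $\hat\sigma=0$. This is a variant of the wild bootstrap for quantile regression (Feng et al., 2011). For $\alpha\in(0,1)$, let $\hat\eta_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T_N^*$ given the data. We reject $\mathcal H_0$ when $T_N>\hat\eta_{1-\alpha}$.

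**Theorem 2 (Size).** Under Assumption 1 and $\mathcal H_0$, the rejection probability tends to $\alpha$.

### 4.2 Power of the Test

Let $Z$ be standard normal, with $(1-\alpha)$-quantile $z_{1-\alpha}$. Let $\mathcal S$ consist of the laws that satisfy Assumption 1 and have a differentiable $r$ with $|r'(a)-r'(a')|\le K|a-a'|^{1/4}$.

**Theorem 3 (Power).** Suppose that Assumption 1 holds.

*a)* If $\|\Delta\|_2=O(N^{-1/3})$, $\|\Delta'\|_\infty\to0$ and $\|\Delta'\|_2\le o(N^{1/3})\|\Delta\|_2$, the rejection probability is
$$\mathbb P\Big(Z>z_{1-\alpha}-\frac{N^{5/6}}{2v}\int_0^1\frac{\Delta^2g}{b}\,da\Big)+o(1).$$

*b)* If $\mathbb P\in\mathcal S$ and $N^{5/12}\|\Delta\|_2\to\infty$, the rejection probability tends to one.

*c)* Let $\varepsilon_N=o(N^{-5/12})$, and consider $\mathcal C(x)=\mathbb I\{x>0\}$ with $\bar c(x,x')=|x-x'|$. Every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$ along some sequence in $\mathcal S$ with $\|\Delta\|_2=\varepsilon_N$.

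Part a) shows that the power does not deteriorate when the disparity oscillates, at any frequency $o(N^{1/3})$.

## 5 Projection for a Planar Attribute

Let $s_N^\circ$ be the objective of (1) at $q_i=\mathcal C_i$. This is the cost when only the attribute may move. In the plane it is a random matching cost, of order $\sqrt{N\log N}$ (Ajtai et al., 1984).

We use Theorem 1.1 of Armegioiu et al. (2026). It states that the empirical measures of two independent uniform $n$-samples on the unit flat torus satisfy
$$\mathbb EW_1\sim\beta_{\rm M}\sqrt{\log n/(2\pi n)}\tag{4}$$
for a constant $\beta_{\rm M}\in(0,\infty)$. Their numerical value is $\beta_{\rm M}\approx0.8523$.

**Assumption 2.** The law $\mathbb P$ is fixed and $A$ is uniform on $[0,1]^2$. For $j\in\{0,1\}$ and $0\le t\le1/K$, we have $t/K\le\mathbb P(d(X)\le t,\ \mathcal C(X)=j\mid A)\le Kt$.

**Theorem 4.** Under Assumption 2 and $\mathcal H_0$, with $p$ the positive rate,
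$$\frac{s_N}{\sqrt{N\log N}}\overset p\longrightarrow\frac{\beta_{\rm M}\lambda\sigma}{\sqrt{8\pi}},\qquad\frac{s_N}{s_N^\circ}\overset p\longrightarrow\frac1{\sqrt2}.$$

The logarithm in (4) counts the scales between $N^{-1/2}$ and $1$. Boundary crossings remove the imbalance above $N^{-1/4}$ at negligible cost, which leaves half of these scales. Theorem 4 is a first-order result, and we do not obtain the planar fluctuations.

## Appendix A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 2.** Take a coupling of $\hat{\mathbb P}^N$ with some $\mathbb Q\in\mathcal F$, and multiply all costs by $N$. Let $q_i$ be the fraction of atom $i$ sent to $\{\mathcal C=1\}$. The covariate cost is at least $\sum_id_i|q_i-\mathcal C_i|$.

If $\bar q\in\{0,1\}$, then $\nu_q=0$ and no attribute needs to move. Otherwise let $\mu_1$ and $\mu_0$ be the normalizations of $\sum q_i\delta_{a_i}$ and $\sum(1-q_i)\delta_{a_i}$. Fairness means that both are sent to the same law. By the triangle inequality, the attribute cost is at least
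$$\kappa N\min\{\bar q,1-\bar q\}\,W_1(\mu_1,\mu_0).$$
This equals $\lambda(\bar q)\|\nu_q\|_{\rm KR}$, because $\nu_q=N\bar q(1-\bar q)(\mu_1-\mu_0)$.

Conversely, given $q$, move the required fractions across the boundary at costs arbitrarily close to $d_i$. Then transport the attribute law of the smaller class optimally to that of the larger class. This approaches both bounds. ∎

**Proof of Proposition 3.** The maximum of $\sum q_i\gamma(a_i)$ over the feasible set of (2) is $\ell\|\nu_q\|_{\rm KR}$. Since $|q_i-\mathcal C_i|$ is affine on $[0,1]$, the minimax theorem applies. Finally,
$$\min_{q_i\in[0,1]}\{d_i|q_i-\mathcal C_i|+q_iz\}=\mathcal C_iz-\psi_i(z).\qquad∎$$

We now rescale. Put $L=N^{1/3}$, $t=La$, $t_i=La_i$ and $\gamma(a)=u(La)/L$. Functions of $a$ are read as functions of $t\in[0,L]$. Norms of $\Delta$ still refer to $[0,1]$, while other norms and integrals refer to $[0,L]$. The objective of (2) becomes
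$$M(u)=\frac1L\sum_i(\mathcal C_i-p)u(t_i)-\sum_i\psi_i\big(u(t_i)/L\big).$$

Let $\tau=\sigma\sqrt g$, $\omega=bg$ and $\mu=L\Delta/b$. Write $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ for the inner product and norm of $L^2(\omega\,dt)$. Our choice of $p$ gives $\int g\mu=0$, and $\|\mu\|_\omega^2=N\int_0^1\Delta^2g/b\,da$. The Gaussian counterpart of $M$ is
$$G_\mu(u)=\int\tau u\,dW+\langle\mu,u\rangle_\omega-\tfrac12\|u\|_\omega^2,\qquad H(\ell,\mu)=\max_{u\in\mathrm{Lip}_\ell}G_\mu(u).$$
The maximizer $u_\mu$ exists by the Arzelà–Ascoli theorem and is unique by strict concavity. Below, $\ell$ is any deterministic sequence bounded away from $0$ and $\infty$. Constants may depend on these bounds and on $K$ and $\kappa$.

We use two elementary facts. First, all our objectives are concave and vanish at zero. Hence
$$D_N(\ell)\le D_N(\ell')\le(\ell'/\ell)\,D_N(\ell)\qquad(\ell\le\ell'),\tag{A.1}$$
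and the same holds for the Gaussian problems. Second, if $u^\circ$ maximizes $G_\mu$ on a convex set, then on that set
$$G_\mu(u)\le G_\mu(u^\circ)-\tfrac12\|u-u^\circ\|_\omega^2.\tag{A.2}$$
In particular, $\mu\mapsto u_\mu$ is $1$-Lipschitz in $\|\cdot\|_\omega$.

The next three lemmas are proved in Section A.4.

**Lemma A1 (Gaussian approximation).** If $\|\Delta\|_2=O(1/L)$, then $H(\ell,\mu)=O_p(L)$, and the sample can be coupled with $W$ so that
$$|D_N(\ell)-H(\ell,\mu)|\le\frac CL\Big(\int gu_\mu\Big)^2+O_p(L^{11/24}).$$

**Lemma A2 (Gaussian limit).** Let $m_\ell$ and $v_\ell$ be given by (3) with $\ell$ in place of $\lambda$. Then $(H(\ell,0)-m_\ell L)/(v_\ell\sqrt L)\Rightarrow\mathcal N(0,1)$.

**Lemma A3 (Effect of a drift).** Suppose that $\mu\in\mathrm{Lip}_{\ell/2}$ and $\|\mu'\|_2\le o(1)\|\mu\|_2$, which allows $\mu=0$. Then
$$H(\ell,\mu)-H(\ell,0)=\big(\tfrac12+o(1)\big)\|\mu\|_\omega^2+O_p(\|\mu\|_\omega),$$
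$$\frac1L\Big(\int gu_\mu\Big)^2\le O_p(1)+o(\|\mu\|_\omega^2).$$

**Proof of Theorem 1.** The three lemmas with $\mu=0$ give
$$\frac{D_N(\ell)-m_\ell L}{v_\ell\sqrt L}\Rightarrow\mathcal N(0,1).\tag{A.3}$$
By (A.1), $T_N-D_N(\lambda)=O_p(L|\hat p-p|)=o_p(1)$.

Let $q$ be a minimizer for either $s_N$ or $T_N$. Since $\kappa\le\lambda(\cdot)\le2\kappa$, both $\sum d_i|q_i-\mathcal C_i|$ and $\kappa\|\nu_q\|_{\rm KR}$ are at most $D_N(2\kappa)=O_p(L)$. For any $\delta>0$,
$$N|\bar q-\hat p|\le\#\{i:d_i\le\delta\}+\delta^{-1}\sum_id_i|q_i-\mathcal C_i|.\tag{A.4}$$
Taking $\delta=1/L$ gives $\bar q-\hat p=O_p(1/L)$. The two objectives therefore differ by $O_p(1)$ at either minimizer, and $s_N-T_N=O_p(1)$. ∎

**Proof of Corollary 1.** Let $Y_N$ be the second term of (1) at $q$, and fix $\theta>0$. Use $q$ as a competitor for $D_N(\theta\lambda)$. Since $\lambda(\bar q)/\lambda\to1$ in probability, (A.3) gives
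$$s_N+(\theta-1)Y_N\ge D_N(\theta\lambda)-o_p(L)=\theta^{2/3}s_N-o_p(L).$$
Letting $\theta$ tend to $1$ from each side yields $Y_N/s_N\to2/3$ in probability. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** We prove that, whenever $\|\Delta\|_2=O(1/L)$,
$$\hat\eta_{1-\alpha}=mL+z_{1-\alpha}v\sqrt L+o_p(\sqrt L).\tag{A.5}$$
Together with Theorem 1, this gives the result.

The lemmas depend only on the law of $(a_i,\mathcal C_i,d_i)$. Near zero, $(2\mathcal C_i^*-1)d_i$ has conditional density $(f(z\mid a)+f(-z\mid a))/2$. Thus the resampled triples, taken unconditionally, satisfy Assumption 1 and $\mathcal H_0$ with the same $g$ and $b$ and with positive rate $1/2$.

Since $\hat p-p=O_p(1/L)$, (A.1) gives
$$T_N^*=4\sigma^2D_N^*\big(\lambda/(2\sigma)\big)+O_p(1).$$
The constants match those of (3), because
$$4\sigma^2\Big(\frac\lambda{2\sigma}\Big)^{2/3}2^{-4/3}=\lambda^{2/3}\sigma^{4/3},\qquad16\sigma^4\Big(\frac\lambda{2\sigma}\Big)^{2/3}2^{-10/3}=\lambda^{2/3}\sigma^{10/3}.$$
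By (A.3), $(T_N^*-mL)/(v\sqrt L)\Rightarrow\mathcal N(0,1)$.

To pass to the conditional law we use the argument of Hoeffding (1952). Take a second set of coins $\mathcal C_i^{**}$. In Step 1 of the proof of Lemma A1, encode $(a_i,\mathcal C_i^*,\mathcal C_i^{**})$ by one uniform variable, using four segments in place of two. This couples both replicates at once. The other steps are unchanged, since the extra coin carries no information about $d_i$.

The two resulting Brownian motions are jointly Gaussian. They are uncorrelated because the coins are independent given $A$, so they are independent. The two standardized replicates therefore converge to independent normals. It follows that the conditional distribution function of one standardized replicate at any $z$ has mean tending to $\mathbb P(Z\le z)$ and variance tending to zero. This proves (A.5). ∎

**Proof of Theorem 3.** *a)* We have $\mu'(t)=(\Delta/b)'(t/L)$. Also $\|\Delta\|_\infty\le\|\Delta'\|_\infty$, because $\Delta$ has a zero. The hypotheses of Lemma A3 therefore hold. Lemmas A1 and A3, with (A.1), give
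$$T_N=H(\lambda,0)+\big(\tfrac12+o_p(1)\big)\|\mu\|_\omega^2+o_p(\sqrt L).$$
Now apply Lemma A2 and (A.5).

*b)* Passing to subsequences, we may assume that $L\|\Delta\|_2$ is bounded or tends to infinity.

In the first case, use
$$|\Delta'(a)|\le h^{-1}|\Delta(a\pm h)-\Delta(a)|+Kh^{1/4},\qquad h=\|\Delta\|_2^{4/5},$$
with the sign chosen to stay in $[0,1]$. This gives $\|\Delta'\|_2\le C\|\Delta\|_2^{1/5}=o(L)\|\Delta\|_2$. Since $\|\Delta'\|_2\to0$ and the functions $\Delta'$ are equicontinuous, also $\|\Delta'\|_\infty\to0$. Part a) applies.

In the second case, let $\bar r=N^{-1}\sum r(a_i)$ and $V=\sum(r(a_i)-\bar r)^2$. Since $p$ minimizes $z\mapsto\int(r-z)^2g/b$, we have $\mathrm{Var}\,r(A)\ge\|\Delta\|_2^2/C$. Chebyshev's inequality then gives $V/L\to\infty$ in probability.

For a small fixed $\epsilon$, the function $\gamma=\epsilon(r-\bar r)$ is feasible in (2) with $\ell=\kappa$. Given the $a_i$, its objective has mean at least $(\epsilon-C\epsilon^2)V$ and variance at most $CV$. Hence $T_N/L\to\infty$ in probability. On the other hand, $\hat\sigma$ is bounded below with probability tending to one, and then $T_N^*\le D_N^*(C)=O_p(L)$. Thus $\hat\eta_{1-\alpha}=O_p(L)$.

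*c)* We use Ingster's mixture method (see Ingster and Suslina, 2003). Let $A$ be uniform, and let $X$ have conditional density $\frac12+2x\Delta(a)$ on $[-1,1]$. Take $J=\lceil L\rceil$ and
$$\Delta(a)=\varepsilon_N\sum_{j=0}^{J-1}\pm\varphi(Ja-j),$$
where $\varphi$ is smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Then $b=1/2$, $r=1/2+\Delta$ and $\|\Delta\|_2=\varepsilon_N$. These laws lie in $\mathcal S$ for large $N$, since $\varepsilon_NJ^{5/4}\to0$.

Choose the signs independently and uniformly. The likelihood ratio of the mixture to the law with $\Delta=0$ has second moment at most
$$\cosh\Big(\frac{16N\varepsilon_N^2}{3J}\Big)^J\le\exp(CN^2\varepsilon_N^4/J)\to1.$$
The total variation distance between the two sample laws therefore tends to zero. ∎

### A.3 Proofs of Section 5

For a square $Q$, let $\|\nu\|_Q$ be the supremum of $\int_Q\gamma\,d\nu$ over $\gamma\in\mathrm{Lip}_1$ vanishing at the lower left corner. Let $\|\nu\|_{Q,0}$ be the supremum over those vanishing on $\partial Q$. Put $\beta=\beta_{\rm M}/\sqrt{4\pi}$.

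**Lemma A4.** Let $a_1,\dots,a_n$ be independent and uniform on $Q=[0,1]^2$. Let the $\epsilon_i$ be i.i.d., bounded, centered, of variance one, and independent of the points. For $\nu=\sum\epsilon_i\delta_{a_i}$, both $\|\nu\|_Q$ and $\|\nu\|_{Q,0}$ have mean $(\beta+o(1))\sqrt{n\log n}$ and variance $O(n)$.

Boundary conditions in random matching are studied by Huesmann and Wachtel (2026), and we claim no novelty for their irrelevance here. Section A.4 derives the form we need directly from (4).

**Proof of Theorem 4.** Let $\nu=\sum(\mathcal C_i-p)\delta_{a_i}$. Replacing $p$ by $\hat p$ changes $\|\nu\|_{[0,1]^2}$ by $O_p(\sqrt N)$. Lemma A4 thus gives $s_N^\circ=(\beta\lambda\sigma+o_p(1))\sqrt{N\log N}$.

Divide the unit square into $k^2$ equal squares, where $k=N^{1/4+o(1)}$, and put $n=N/k^2$. With probability tending to one, all squares contain $(1+o(1))n$ points. Conditioning on these counts and rescaling Lemma A4, we find that both $\sum_Q\|\nu\|_Q$ and $\sum_Q\|\nu\|_{Q,0}$ equal
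$$(\beta\sigma+o_p(1))\,k\sqrt{n\log n}=\big(\beta\sigma/\sqrt2+o_p(1)\big)\sqrt{N\log N}.\tag{A.6}$$

*Upper bound.* Take $k=\lceil N^{1/4}/\log N\rceil$. By Chernoff bounds, with probability tending to one, every square has two properties. It satisfies $|\nu(Q)|\le\sqrt n\log N$, and it contains at least $\sqrt n\log N$ points of each label with $d_i\le2Kn^{-1/2}\log N$.

Flip a total mass $|\nu(Q)|$ of such points in each square, so that $\sum_{a_i\in Q}(q_i-p)=0$. The covariate cost is at most $2Kk^2\log^2N=O(\sqrt N)$. Moreover $\bar q=p$, and
$$\|\nu_q\|_{\rm KR}\le\sum_Q\|\nu\|_Q+\frac{\sqrt2}k\sum_Q|\nu(Q)|=\sum_Q\|\nu\|_Q+O_p(\sqrt N).$$
Now use (1) and (A.6).

*Lower bound.* The upper bound and (A.4), with $\delta=N^{-1/4}$, show that a minimizer of (1) has $\bar q\to p$ in probability. Hence $s_N\ge(1-o_p(1))D_N(\lambda)$.

Take $k=\lceil N^{1/4}\rceil$. Glue the maximizers of the $\|\nu\|_{Q,0}$, multiply by $\lambda$, and subtract the sample mean. The resulting $\gamma$ is feasible in (2), and $\|\gamma\|_\infty\le C/k$. Its linear term is $\lambda\sum_Q\|\nu\|_{Q,0}+O_p(\sqrt N/k)$. Its penalty is at most $(C/k)\,\#\{i:d_i\le C/k\}=O_p(\sqrt N)$. Again (A.6) applies. ∎

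### A.4 Proofs of Technical Results

We begin with a pointwise bound, modeled on the min–max bounds of isotonic regression.

**Lemma A5.** On an interval $I$ of length at least one, let $u$ maximize $G_\mu$ over $\mathrm{Lip}_\ell$, where $\mu\in\mathrm{Lip}_\ell$. Put $y=u-\mu$ and
$$\rho(t)=\sup\{|s-t|:\ s\in I,\ |y(s)|\ge\ell|s-t|/4\}.$$
Every moment of $y(t)$ and of $\rho(t)$ is bounded uniformly in $I$, $t$ and $\mu$.

*Proof.* Let $\zeta(t)$ be the supremum of $|J|^{-1}|\int_J\tau\,dW|$ over intervals with $t\in J\subset I$ and $|J|\ge1$. The reflection principle on dyadic ranges of $|J|$ shows that $\zeta(t)$ has uniformly sub-Gaussian tails.

Suppose that $z=y(t)-2\ell-1$ is positive. Writing $[s,t]$ for the segment between $s$ and $t$, define
$$h(s)=\min\Big\{1,\big(\min_{[s,t]}y-z\big)^+\Big\}.$$
Almost everywhere $h'\in\{0,y'\}$, so $(u-h)'\in\{u',\mu'\}$ and $u-h$ is feasible. Optimality of $u$ gives $\int\omega yh\le\int\tau h\,dW$.

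The function $h$ equals one within distance one of $t$. Its superlevel sets are therefore intervals admissible for $\zeta(t)$, and $\int\tau h\,dW\le\zeta(t)\int h$. Since $y\ge z$ on $\{h>0\}$, we get $z\le C\zeta(t)$. The case of negative $y(t)$ is symmetric, so $|y(t)|\le C(1+\zeta(t))$.

Finally, $y$ is $2\ell$-Lipschitz. A union bound over unit intervals gives $\mathbb P(\rho(t)>n)\le\sum_{j\ge n}Ce^{-j^2/C}$. ∎

**Proof of Proposition 1.**

*Step 1: almost additivity.* Let $I$ and $J$ be adjacent intervals with common endpoint $t$. Restricting a maximizer shows that $F(I)+F(J)-F(I\cup J)\ge0$. We claim that
$$\mathbb E\big[F(I)+F(J)-F(I\cup J)\big]^2\le C.\tag{A.7}$$
By gluing, it suffices to find on each interval a feasible function that vanishes at $t$ and whose loss is bounded in $L^2$.

If $|I|<1$, take zero. Splitting $u$ into its mean and the remainder gives
$$F(I)\le\frac{(\int_IdW)^2}{2|I|}+2\operatorname{osc}_IW,$$
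which is bounded in $L^2$.

If $|I|\ge1$, clip the maximizer $u(s)$ to $[-|s-t|,|s-t|]$. This preserves feasibility and does not increase $\int u^2$. The change is $2$-Lipschitz and vanishes for $|s-t|>\rho(t)$. Integrating by parts, the loss is at most
$$C\big(|u(t)|+\rho(t)\big)\big(1+\rho(t)\big)\sup_s\frac{|W_s-W_t|}{1+|s-t|}.$$
Lemma A5 and Hölder's inequality prove (A.7).

*Step 2: the constants.* The function $T\mapsto\mathbb EF([0,T])$ is locally bounded and subadditive. By (A.7), it becomes superadditive after subtracting a constant. Fekete's lemma gives the first claim, with $\beta_1\ge0$.

For any partition of $I$ into $n$ intervals,
$$\mathrm{sd}\Big(F(I)-\sum_{j\le n}F(I_j)\Big)\le C\sqrt n.\tag{A.8}$$
To see this, halve the list of intervals recursively. At depth $k$ there are at most $2^k$ defects of the form (A.7). They use disjoint Brownian increments, so their sum has standard deviation at most $C2^{k/2}$. Summing over $k\le\log_2n$ gives (A.8).

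Apply (A.8) to $[0,S]$, cut into intervals of length $T$ and one shorter interval. As $S\to\infty$, every limit point of $S^{-1/2}\,\mathrm{sd}\,F([0,S])$ lies within $CT^{-1/2}$ of $T^{-1/2}\,\mathrm{sd}\,F([0,T])$. Since $T$ is arbitrary, there is a single limit $\sqrt{\beta_2}$, and the second claim follows.

*Step 3: positivity.* By Step 2, it suffices to show that the mean and variance are unbounded. Fix $n$, and let $e_1,\dots,e_n$ be the first orthonormal cosines on $[0,T]$. Put $\xi_j=\int e_j\,dW$ and $h=\sum\xi_je_j$. The noise $dW^\perp=dW-h\,dt$ is independent of $\xi$, and
$$E_{[0,T]}(h+u)=\tfrac12|\xi|^2+\int u\,dW^\perp-\tfrac12\int u^2.$$
Let $F^\perp$ be the maximum of the last two terms over $\mathrm{Lip}_1$. The Lipschitz constant of $h$ is $O_p(T^{-3/2})$, and $F([0,T])=O_p(T)$. Thus (A.1) gives
$$F([0,T])=\tfrac12|\xi|^2+F^\perp+o_p(1).$$
Since $F^\perp\ge0$, the mean has lower limit at least $n/2$.

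Let $F'$ be obtained by resampling $\xi$ and keeping $W^\perp$. Then $\mathrm{Var}\,F\ge\frac12\mathbb E(F-F')^2$, and by Fatou's lemma the right side has lower limit at least $n/2$. As $n$ is arbitrary, $\beta_1,\beta_2>0$. ∎

**Proof of Lemma A1.**

*Step 0: preliminary bounds.* Let $\Lambda$ be a random continuous linear functional on $H^1[0,L]$. Suppose that $\mathbb E\Lambda(h)^2\le V\|h\|_\infty^2$ for deterministic $h$. Expansion in the orthonormal cosine basis $(e_k)$ gives
$$\mathbb E\sup_h\frac{\Lambda(h)^2}{\|h\|_{H^1}^2}=\sum_{k\ge0}\frac{\mathbb E\Lambda(e_k)^2}{1+(\pi k/L)^2}\le CV.\tag{A.9}$$
In particular, if $\chi_i$ is a bounded function of $(a_i,\mathcal C_i)$, then uniformly in $h$,
$$\sum_i\chi_ih(t_i)=N\,\mathbb E[\chi_1h(t_1)]+O_p(L^{3/2})\|h\|_{H^1}.\tag{A.10}$$

Apply (A.9) to $\int\tau h\,dW$, and note that $\|\mu\|_\omega=O(\sqrt L)$. Uniformly on $\mathrm{Lip}_\ell$,
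$$G_\mu(u)\le O_p(\sqrt L)\big(\|u\|_2+\sqrt L\big)-\tfrac12\|u\|_\omega^2.$$
Hence $H(\ell,\mu)=O_p(L)$, and $\|u\|_2^2=O_p(L)$ uniformly on $\{G_\mu\ge0\}$.

Let $u^\circ$ maximize $G_\mu$ over the feasible set $\{u\in\mathrm{Lip}_\ell:\sum u(t_i)=0\}$. Let $\mathcal B$ consist of the feasible $u$ with $\|u-u^\circ\|_2^2\le\sqrt L$. For a large fixed $B$, both $u_\mu$ and $\mathcal B$ lie in
$$\mathcal U=\{u\in\mathrm{Lip}_\ell:\|u\|_2^2\le BL\}$$
with probability as close to one as we wish. We work on this event and let constants depend on $B$. On $\mathcal U$, the Lipschitz condition implies
$$\|u\|_\infty\le CL^{1/3},\qquad\|u\|_{H^1}\le CL^{1/2},\qquad\|(u^\pm)^2\|_{H^1}\le CL^{5/6}.\tag{A.11}$$

*Step 1: the linear term.* Komlós et al. (1975) couple $N$ independent uniforms $U_i$ with a Brownian bridge $B_N$ so that
$$\sup_x\big|\#\{i:U_i\le x\}-Nx-\sqrt NB_N(x)\big|=O_p(\log N).$$
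Split $[0,1]$ into one segment for each label. Generate $(a_i,\mathcal C_i)$ from $U_i$ by the conditional quantile transform on each segment, so that every event $\{\mathcal C_i=j,\ a_i\le a\}$ corresponds to an interval. Then draw the $d_i$ independently from their conditional laws.

Write $B_N(x)=\mathbb W(x)-x\mathbb W(1)$ for a Brownian motion $\mathbb W$. Integrating $(\mathcal C-p)\mathbb I\{A\le a\}$ against $d\mathbb W$ gives a Gaussian process in $a$ with independent increments. Its variance density is $\tilde\tau^2=g\,(\sigma^2+(1-2p)\Delta)$. It therefore equals $L^{-1/2}\int_0^{La}\tilde\tau\,dW$ for a Brownian motion $W$. Integration by parts gives, uniformly on $\mathcal U$,
$$\frac1L\sum_i(\mathcal C_i-p)u(t_i)=\int\tilde\tau u\,dW+\Big(1-\frac{\mathbb W(1)}{\sqrt N}\Big)\langle\mu,u\rangle_\omega+O_p(\log N).$$
The term containing $\mathbb W(1)$ is $O_p(L^{-1/2})$. Also $\int(\tilde\tau-\tau)^2=O(1/L)$, so by (A.9), replacing $\tilde\tau$ by $\tau$ costs $O_p(1)$. Thus, uniformly on $\mathcal U$,
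$$M(u)=G_\mu(u)-R(u)+O_p(\log N),\qquad R(u)=\sum_i\psi_i\big(u(t_i)/L\big)-\tfrac12\|u\|_\omega^2.$$

*Step 2: the remainder at $u^\circ$.* Condition on $W$ and on all $(a_i,\mathcal C_i)$. This fixes $u^\circ$ and leaves the $d_i$ independent. For $|z|\le1/K$, the conditional second moment of $\psi_i(z)$ is $O(|z|^3)$. Its conditional mean is
$$\frac{b(a_i)}2\Big[\frac{\mathcal C_i}{r(a_i)}(z^+)^2+\frac{1-\mathcal C_i}{1-r(a_i)}(z^-)^2\Big]+O(|z|^3).$$
Take $z=u^\circ(t_i)/L$ and sum over $i$. By (A.10) and (A.11), the quadratic terms sum to $\frac12\|u^\circ\|_\omega^2+O_p(L^{1/3})$. The cubic terms sum to at most $CL^{-8/3}\sum u^\circ(t_i)^2=O_p(L^{1/3})$. Chebyshev's inequality gives $R(u^\circ)=O_p(L^{1/3})$.

*Step 3: increments of the remainder.* For deterministic $u\in\mathcal U$, the same expansion gives $|\mathbb ER(u)|\le CL^{-1}\int|u|^3\le CL^{1/3}$.

For the centered part we use van der Vaart and Wellner (1996, Lemma 3.4.2). If a class of functions has supremum norms at most $M_0$ and $L^2$ norms less than $\delta$, the expected supremum of its centered sums is at most
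$$C\Big(\sqrt N\mathcal J+\frac{M_0\mathcal J^2}{\delta^2}\Big),\qquad\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon,$$
where $N_{[\,]}$ is the $L^2$ bracketing number.

Consider the differences $\psi_1(u(t_1)/L)-\psi_1(\tilde u(t_1)/L)$ for $u,\tilde u\in\mathcal U$ with $\|u-\tilde u\|_2^2\le\sqrt L$. We have
$$|\psi_1(z)-\psi_1(\tilde z)|\le|z-\tilde z|\,\mathbb I\{d_1\le\max(|z|,|\tilde z|)\}.$$
Their second moments are therefore at most $CL^{-4}\int(u-\tilde u)^2(|u|+|\tilde u|)$. By (A.11), we may take $\delta^2=CL^{-19/6}$ and $M_0=CL^{-2/3}$.

For $\eta\le1$, the class $\mathcal U$ has an $\eta$-net in supremum norm with log-cardinality at most $CL/\eta$. Each net point $u$ gives the bracket
$$\psi_1\big(u(t_1)/L\big)\pm\frac\eta L\,\mathbb I\Big\{d_1\le\frac{|u(t_1)|+1}L\Big\},$$
whose $L^2$ size is at most $C\eta L^{-3/2}$. Taking differences of brackets, $1+\log N_{[\,]}(\epsilon)\le CL^{-1/2}/\epsilon$ for $\epsilon\le\delta$. Hence $\mathcal J\le CL^{-25/24}$, and the maximal inequality gives the bound $C(L^{11/24}+L^{10/24})$.

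Together with Steps 1 and 2, this proves $\sup_{\mathcal B}|M-G_\mu|=O_p(L^{11/24})$.

*Step 4: conclusion.* By (A.2), $G_\mu(u)\le G_\mu(u^\circ)-\sqrt L/C$ for feasible $u$ with $\|u-u^\circ\|_2^2=\sqrt L$. Since $M$ is concave, it attains its maximum in $\mathcal B$ except on an event of vanishing probability. Therefore $D_N(\ell)=G_\mu(u^\circ)+O_p(L^{11/24})$.

Let $\bar u=N^{-1}\sum u_\mu(t_i)$. By (A.10), $\bar u=L^{-1}(\int gu_\mu+O_p(1))$. The function $u_\mu-\bar u$ is feasible, and the derivative of $G_\mu$ at $u_\mu$ vanishes along constants. Thus
$$0\le H(\ell,\mu)-G_\mu(u^\circ)\le\tfrac12\bar u^2\int\omega,$$
which completes the proof. ∎

**Proof of Lemma A2.**

*Step 1: a change of time.* Define $s(t)$ by $s(0)=0$ and $s'=(\ell\omega/\tau)^{2/3}$, and let $S=s(L)$. Substitute
$$u(t)=\frac{\ell\,\tilde u(s(t))}{s'(t)},\qquad\tilde W_{s(t)}=\int_0^t\sqrt{s'}\,dW.$$
Then $\tilde W$ is a Brownian motion, and
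$$G_0(u)=\int_0^Sw\,\big(\tilde u\,d\tilde W-\tfrac12\tilde u^2\,ds\big),\qquad w=\frac{\tau^2}\omega=\frac{\sigma^2}b.$$
Direct substitution gives $\beta_1\int w\,ds=m_\ell L$ and $\beta_2\int w^2\,ds=v_\ell^2L$.

Let $F_w$ be the maximum of this expression over $\tilde u\in\mathrm{Lip}_1$. As in Step 0 above, $F_w$ and $H(\ell,0)$ are $O_p(L)$, and both maximizers have supremum norm $O_p(L^{1/3})$. Since $u'=\ell\tilde u'+O(1/L)\tilde u$, each maximizer becomes feasible for the other problem after multiplication by $1-O_p(L^{-2/3})$. By concavity, $H(\ell,0)=F_w+O_p(L^{1/3})$.

*Step 2: level sets of the weight.* From now on, $E_I$ and $F$ refer to $\tilde W$. Let $\mathcal I_z$ be the set of components of $\{w>z\}$. The weight is bounded and has bounded total variation, so $\int_0^\infty\#\mathcal I_z\,dz\le C$. The weighted objective equals $\int_0^\infty\sum_{I\in\mathcal I_z}E_I(\tilde u)\,dz$. Consequently
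$$F_w\le\bar F:=\int_0^\infty\sum_{I\in\mathcal I_z}F(I)\,dz.$$

For the reverse bound, let $\tilde u$ attain $F([0,S])$. If $I_-$ and $I_+$ are the intervals complementary to $I$, then
$$F(I)-E_I(\tilde u)\le F(I_-)+F(I)+F(I_+)-F([0,S]).$$
By (A.7), the right side has bounded mean. Hence $\mathbb E(\bar F-F_w)\le C$. Proposition 1 also gives $\mathbb E\bar F=\beta_1\int w+O(1)$.

*Step 3: independent blocks.* Fix $T$. Let $I_j=[(j-1)T,jT]$ for $j\le S/T$, and put $w_j=\min_{I_j}w$. Partition each $I\in\mathcal I_z$ into the blocks $I_j$ that it contains and at most two end pieces of length at most $T$. Apply (A.8) and integrate in $z$ to obtain
$$\mathrm{sd}\Big(\bar F-\sum_jw_jF(I_j)\Big)\le C\sqrt{S/T}+C_T.$$
The $F(I_j)$ are i.i.d. with finite variance, and the $w_j$ are bounded above and below. Lindeberg's theorem applies to their weighted sum, whose variance is
$$T^{-1}\,\mathrm{Var}\,F([0,T])\Big(\int w^2+O(T)\Big).$$
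Let $N\to\infty$ and then $T\to\infty$, using Proposition 1. ∎

**Proof of Lemma A3.**

*Step 1: the flux.* Let $y=u_\mu-\mu$, and define
$$\Gamma(t)=\int_0^t\tau\,dW-\int_0^t\omega y.$$
Optimality along constants gives $\Gamma(L)=0$. The first-order condition then says that $u_\mu$ maximizes $-\int u'\Gamma$ over $\mathrm{Lip}_\ell$. Thus $u_\mu'=-\ell\operatorname{sgn}\Gamma$ almost everywhere on $\{\Gamma\ne0\}$.

Let $s$ be the first zero of $\Gamma$ at or after $t$. On $[t,s]$, the derivative $y'$ has constant sign and modulus at least $\ell/2$. Therefore $s-t\le\rho(t)+4|y(t)|/\ell$. Since $\Gamma(t)=\int_t^s\omega y-\int_t^s\tau\,dW$, Lemma A5 and Hölder's inequality give $\sup_t\mathbb E\Gamma(t)^2\le C$.

*Step 2: the derivative of the mean response.* Let $U(\mu)=\mathbb Eu_\mu$. It is the gradient, in $L^2(\omega\,dt)$, of the convex function $\mu\mapsto\mathbb EH(\ell,\mu)$. Adding $h$ to $\mu$ amounts to adding $\omega h/\tau$ to the white noise. By the Cameron–Martin formula, $U$ is smooth, with derivative
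$$\mathcal Kh=\mathbb E\Big[u_\mu\int\frac{\omega h}\tau\,dW\Big].$$
As the Hessian of a convex function with $1$-Lipschitz gradient, $\mathcal K$ is self-adjoint and $0\preceq\mathcal K\preceq\mathrm{Id}$. Adding a constant to $\mu$ adds it to $u_\mu$, so $\mathcal K1=1$.

The operator also preserves positivity. Indeed, if $\mu_1\le\mu_2$ have maximizers $u_1$ and $u_2$, then
$$G_{\mu_1}(u_1\wedge u_2)+G_{\mu_2}(u_1\vee u_2)\ge G_{\mu_1}(u_1)+G_{\mu_2}(u_2),$$
and uniqueness forces $u_1\le u_2$.

*Step 3: slowly varying drifts.* Fix $T\ge1$, and partition $[0,L]$ into intervals $I_j$ with lengths in $[T,2T]$. The numbers $k_{ij}=\langle\mathbb I_{I_i},\mathcal K\mathbb I_{I_j}\rangle_\omega$ are nonnegative and symmetric, with row sums $\omega_i=\int_{I_i}\omega$. We have
$$\int_{I_i}\omega u_\mu=\int_{I_i}\omega\mu+\int_{I_i}\tau\,dW-\int_{I_i}d\Gamma.$$
Multiply by $\int_{I_i}(\omega/\tau)\,dW$ and take expectations. Step 1 and the Cauchy–Schwarz inequality give $\omega_i-k_{ii}\le C\sqrt T$.

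Let $\bar\mu=\sum x_j\mathbb I_{I_j}$ be the orthogonal projection of $\mu$ onto step functions. Then
$$\langle\bar\mu,(\mathrm{Id}-\mathcal K)\bar\mu\rangle_\omega=\frac12\sum_{i,j}k_{ij}(x_i-x_j)^2\le2\sum_ix_i^2(\omega_i-k_{ii})\le\frac C{\sqrt T}\|\mu\|_\omega^2.$$
Since $0\preceq\mathrm{Id}-\mathcal K\preceq\mathrm{Id}$ and $\|\mu-\bar\mu\|_\omega\le CT\|\mu'\|_2$, it follows that
$$\|(\mathrm{Id}-\mathcal K)\mu\|_\omega\le CT^{-1/4}\|\mu\|_\omega+CT\|\mu'\|_2.$$
The same bound holds when $\mathcal K$ is evaluated at $\theta\mu$, for any $\theta\in[0,1]$. Also $U(0)=0$ by symmetry. Integrating in $\theta$ and taking $T$ arbitrarily large, we obtain
$$\sup_{0\le\theta\le1}\|U(\theta\mu)-\theta\mu\|_\omega\le o(1)\|\mu\|_\omega.\tag{A.12}$$

*Step 4: conclusion.* By (A.12),
$$\mathbb E[H(\ell,\mu)-H(\ell,0)]=\int_0^1\langle\mu,U(\theta\mu)\rangle_\omega\,d\theta=\big(\tfrac12+o(1)\big)\|\mu\|_\omega^2.$$
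We bound the variance of this difference as in Han et al. (2022). Its gradient with respect to the white noise is $\tau(u_\mu-u_0)$. The Gaussian Poincaré inequality therefore bounds the variance by $C\|\mu\|_\omega^2$.

The same inequality gives $\mathrm{Var}\int gu_\mu\le CL$. Finally, (A.12) and $\int g\mu=0$ give $|\mathbb E\int gu_\mu|\le o(\sqrt L)\|\mu\|_\omega$. ∎

**Proof of Lemma A4.** Replacing one marked point changes either supremum by $O(1)$, so the variance bounds follow from the Efron–Stein inequality.

*Step 1: a grid bound.* Place independent centered masses $\zeta_z$ at the cell centers of a $k\times k$ grid, where $k\ge2$. A $1$-Lipschitz function has discrete Dirichlet energy at most $2$. The Green matrix of the grid, grounded at one vertex, has effective resistances on its diagonal, and these are $O(\log k)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\Big\|\sum_z\zeta_z\delta_z\Big\|_Q\le C\Big(\log k\sum_z\mathbb E\zeta_z^2\Big)^{1/2}.\tag{A.13}$$
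Moving the $n$ points to their cell centers changes either supremum by $O(n/k)$. Condition on the points and take $k=\lceil\sqrt n\rceil$. For any Borel set $S\subset Q$, we get
$$\mathbb E\|\nu|_S\|_Q\le C\sqrt{|S|\,n\log n}+C\sqrt n.\tag{A.14}$$

*Step 2: reduction to signs.* Take $k=\lceil\sqrt n/(\log n)^{1/4}\rceil$, so that $n/k=o(\sqrt{n\log n})$ and $k^2=o(n)$. Given the points, couple the marks with fair signs, independently in each cell. By the central limit theorem with convergence of second moments, the two sums in a cell with $j$ points can be made to differ by $o(j)$ in mean square. Since $k^2=o(n)$, these errors total $o(n)$. By (A.13), we may assume that the marks are fair signs.

*Step 3: the boundary condition.* Fix $\delta\in(0,1/4)$. Cover the function class defining $\|\cdot\|_Q$ by finitely many closed subsets of diameter at most $2\delta$ in supremum norm. Let $S_j(\nu)$ be the supremum over the $j$th subset. Each has variance $O(n)$, so
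$$\mathbb E\|\nu\|_Q\le\max_j\mathbb ES_j(\nu)+C_\delta\sqrt n.$$

Let $\gamma_\pm$ attain $S_j(\pm\nu)$, and put $\gamma=(\gamma_+-\gamma_-)/2$. Then $\gamma\in\mathrm{Lip}_1$ and $|\gamma|\le\delta$. Since $\nu$ and $-\nu$ have the same law, $\mathbb E\int\gamma\,d\nu=\mathbb ES_j(\nu)$.

Let $\chi=\min\{1,\delta^{-1/2}\operatorname{dist}(\cdot,\partial Q)\}$. Both $\chi\gamma$ and $(1-\chi)\gamma$ are $(1+\sqrt\delta)$-Lipschitz. The first vanishes on $\partial Q$, and the second is supported on a fixed set of area at most $4\sqrt\delta$. By (A.14),
$$\mathbb E\|\nu\|_Q\le(1+\sqrt\delta)\,\mathbb E\|\nu\|_{Q,0}+C\delta^{1/4}\sqrt{n\log n}+C_\delta\sqrt n.$$
Since $\delta$ is arbitrary, the two means differ by $o(\sqrt{n\log n})$.

*Step 4: the constant.* The supremum over periodic $1$-Lipschitz functions that vanish at the origin lies between $\|\nu\|_{Q,0}$ and $\|\nu\|_Q$. Changing $O(\sqrt n)$ signs in expectation, and deleting at most one point, leaves two independent samples of size $\lfloor n/2\rfloor$. By (4), the periodic supremum has mean $(\beta+o(1))\sqrt{n\log n}$. ∎
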